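# Step Size Stability of an Algorithm for Equilibrium Points and Fixed Points without a Common Solution

Claude

*Autonomous unpublished manuscript*

The anchored algorithm of Guo, Kang, and Kwun for a monotone equilibrium problem and a nonexpansive mapping in Hilbert space is studied without assuming a common solution. Its target is then the projection of the anchor onto a fixed point set $F_\rho$ depending on the limiting step size $\rho$. For anchor weights $1/(n+2)$ and almost every admissible $\rho$ with $F_\rho\ne\emptyset$, strong convergence to this target is proved for all steps $\rho+o(n^{-3/4})$ and all monotone steps $\rho+o(n^{-1/2})$. Neither exponent can be lowered over the class of all such problems. For faster steps, the best bound on the Hausdorff dimension of the exceptional values of $\rho$ is determined.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, the mapping $S:C\to C$ is nonexpansive with fixed point set $F(S)$, and $\Phi:C\to H$ is $\nu$-inverse-strongly monotone. We write $\mathrm{EP}$ for the set of $x\in C$ with
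$$\Theta(x,y)+\langle\Phi x,y-x\rangle\ge0,\quad\forall y\in C,\tag{1}$$
where $\Theta:C\times C\to\mathbb R$ has the following properties:

(C1) $\Theta$ vanishes on the diagonal;

(C2) $\Theta(x,y)+\Theta(y,x)\le0$;

(C3) $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$;

(C4) each $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Let $T_\rho$ be the resolvent of $\Theta$. Building on [2, 3], Guo et al. [1] introduced the iteration
$$z_n=T_{\rho_n}[(1-\alpha_n)x_n+\alpha_nu_n-\rho_n\Phi x_n],\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sz_n,\tag{2}$$
with $x_0\in C$, $u_n\in H$, $\rho_n\in(0,2\nu)$, and $\alpha_n,\beta_n\in(0,1)$. We always assume
$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\inf\beta_n(1-\beta_n)>0,\quad u_n\to u.\tag{3}$$

**Theorem 1** (see [1]). *Suppose that $F(S)\cap\mathrm{EP}\ne\emptyset$, that $a(1-\alpha_n)\le\rho_n\le b(1-\alpha_n)$ with $0<a\le b<2\nu$, and that $\rho_{n+1}-\rho_n\to0$. Then $x_n\to P_{F(S)\cap\mathrm{EP}}u$.*

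A small change in the data can destroy all common solutions. The algorithm still has a natural target. Put
$$G_\rho=ST_\rho(I-\rho\Phi),\qquad F_\rho=F(G_\rho),\qquad\Sigma=\{\rho\in(0,2\nu):F_\rho\ne\emptyset\}.$$
For a constant step $\rho\in\Sigma$, the iterates converge to $P_{F_\rho}u$. If $C$ is bounded, then $\Sigma=(0,2\nu)$.

**Remark 2.** Taking $a=b=\rho$ in Theorem 1 forces $\rho_n=\rho(1-\alpha_n)$. Without a common solution, the factor $1-\alpha_n$ can change the limit (Corollary 8). This raises a question: *how accurately must the step size be held for (2) to reach $P_{F_\rho}u$?*

The usual approach treats $G_{\rho_n}-G_\rho$ as an error. It requires $\rho_n-\rho$ to be $o(\alpha_n)$ or summable; see [3, 4], and [5] for unanchored iterations. Other results on moving fixed point sets assume that these sets approximate a limit set [6], or that Lipschitz maps carry one onto another [7]. Critical ratios between the anchor weight and a second, vanishing parameter appear in [8, 9]. The thresholds for equilibrium resolvents in [9] assume a common solution.

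The purpose of this paper is to show that the barrier $o(\alpha_n)$ is present at only countably many $\rho\in\Sigma$. At almost every $\rho\in\Sigma$ it can be replaced by $o(\alpha_n^{3/4})$. For monotone steps and regular weights it can be replaced by $o(\alpha_n^{1/2})$. No error bound, compactness, or continuity of $\rho\mapsto F_\rho$ is assumed. Theorem 7 gives the full scale of exponents, and Theorem 9 shows that they are sharp for $\alpha_n=1/(n+2)$. I know of no earlier result of this kind.

The proof uses the gap vector of $G_\rho$, studied for two resolvents with fixed parameter in [10]. We show that this vector has finite energy as a function of $\rho$, on sets of steps with bounded solutions. Obtaining estimates for almost every parameter from a monotone function is an idea of Struwe [11]. Here there is no energy functional, so the monotone function has to be constructed. The subsequence argument in Conclusion 4 is a variant of Maingé's method [12].

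## 2. Preliminaries

The assumption on $\Phi$ means that $\langle\Phi x-\Phi y,x-y\rangle\ge\nu\|\Phi x-\Phi y\|^2$. It makes $I-\rho\Phi$ nonexpansive for $0<\rho<2\nu$. We write $\mathcal H^s$ for Hausdorff measure on $\mathbb R$.

**Lemma 3** (see [2, 13]). *For $\rho>0$ and $x\in H$ there is exactly one $z=T_\rho x\in C$ with*
$$\Theta(z,y)+\rho^{-1}\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*The mapping $T_\rho$ is nonexpansive, and $\|T_\rho x-T_\tau x\|\le\rho^{-1}|\rho-\tau|\,\|T_\rho x-x\|$ for $\tau>0$.*

**Lemma 4** (see [14]). *Let $G:C\to C$ be nonexpansive. Then $F(G)$ is closed and convex, and it is nonempty if $C$ is bounded. If $x_n\rightharpoonup x$ and $x_n-Gx_n\to0$, then $x\in F(G)$.*

**Lemma 5** (see [15]). *If $a_n\ge0$, $\mu>0$, and $a_{n+1}\le(1-\mu\alpha_n)a_n+o(\alpha_n)$, then $a_n\to0$.*

**Lemma 6.** *Let $U$ be bounded and nondecreasing on an open interval, and let $0<s\le1$. For all $t$ outside an $\mathcal H^s$-null set, $U(t+h)-U(t-h)=O(h^s)$ as $h\downarrow0$.*

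*Proof.* This is a standard covering argument [16]. For any $K>0$, each exceptional $t$ is the centre of arbitrarily short intervals $[t-h,t+h]$ on which $U$ increases by more than $Kh^s$. A disjoint family of such intervals, enlarged five times, covers the exceptional set. Its $\mathcal H^s$-measure is therefore at most $10^s(\sup U-\inf U)/K$. □

## 3. Main Results

**Theorem 7.** *There are sets $E_s\subset\Sigma$, $0\le s\le1$, depending only on $s$ and the data $(C,\Theta,\Phi,S,\nu)$, such that $E_0$ is countable, $\mathcal H^s(E_s)=0$ for $s>0$, and the following holds. If $\rho\in\Sigma\setminus E_s$ and (3) is satisfied, then the sequence (2) converges strongly to $P_{F_\rho}u$ in each of these cases:*

(a) *$s=0$ and $\rho_n-\rho=O(\alpha_n)$;*

(b) *$s>0$ and $\rho_n-\rho=o\big(\alpha_n^{(2+s)/(2+2s)}\big)$;*

(c) *$s>0$, $\alpha_{n+1}-\alpha_n=O(\alpha_n^2)$, $\rho_n-\rho=o(\alpha_n^{\gamma})$ with $\gamma=1/(1+s)$, and either $\{\rho_n\}$ is monotone or $\rho_{n+1}-\rho_n=o(\alpha_n^{1+\gamma})$.*

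The proof is arranged in six conclusions.

**Conclusion 1.** Let $\sigma\in\Sigma$, $p\in F_\sigma$, $q=T_\sigma(p-\sigma\Phi p)$, and $c=(p-q)/\sigma$. Let $\tau\in(0,2\nu)$, $x\in C$, $v\in H$, and $z=T_\tau(x-\tau\Phi x+v)$. Then
$$\begin{aligned}\|Sz-p\|^2\le{}&\|x-p\|^2-\Big(1-\frac{\tau}{2\nu}\Big)\|x-z-(p-q)\|^2\\&+2(\sigma-\tau)\langle c,z-q\rangle+2\langle v,z-q\rangle.\end{aligned}\tag{4}$$

*Proof.* Put $d=x-z-(p-q)$, so that $z-q=x-p-d$. Test the inequality defining $z$ at $q$, and the one defining $q$ at $z$. Adding them and using (C2) gives
$$\langle z-q,d+(\sigma-\tau)c+v\rangle\ge\tau\langle x-p-d,\Phi x-\Phi p\rangle\ge-\frac{\tau}{4\nu}\|d\|^2.$$
Now use $2\langle z-q,d\rangle=\|x-p\|^2-\|z-q\|^2-\|d\|^2$ and $\|Sz-p\|=\|Sz-Sq\|\le\|z-q\|$. □

For $\sigma\in\Sigma$ define
$$p_\sigma=P_{F_\sigma}0,\quad q_\sigma=T_\sigma(p_\sigma-\sigma\Phi p_\sigma),\quad g_\sigma=p_\sigma-q_\sigma,\quad c_\sigma=g_\sigma/\sigma,$$
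and let $\ell_\sigma(y)=\langle c_\sigma,y-q_\sigma\rangle$. If $p\in F_\tau$ and $q=T_\tau(p-\tau\Phi p)$, then (4), with reference point $p_\sigma$ and with $x=p$, $v=0$, yields
$$\Big(1-\frac\tau{2\nu}\Big)\|p-q-g_\sigma\|^2\le2(\sigma-\tau)\ell_\sigma(q).\tag{5}$$
Taking $\sigma=\tau$ shows that $p-q=g_\tau$ for every $p\in F_\tau$. We call $g_\tau$ the *gap vector*. If a common solution exists, then $g_\tau=0$ and $F_\tau=F(S)\cap\mathrm{EP}$ for every $\tau$.

The set $\Sigma$ is the union, over positive integers $R$, of
$$\Sigma_R=\{\sigma\in\Sigma:\ 1/R\le\sigma\le2\nu-1/R,\ \|p_\sigma\|\le R,\ \|q_\sigma\|\le R\}.$$

**Conclusion 2.** There is a bounded nondecreasing function $W$ on $\Sigma_R$ such that
$$|\ell_\sigma(y)-\ell_\tau(y)|\le(1+\|y\|)\,|W(\sigma)-W(\tau)|,\quad\sigma,\tau\in\Sigma_R,\ y\in H.\tag{6}$$

*Proof.* Take $\sigma_0<\dots<\sigma_N$ in $\Sigma_R$, and write $g_i,c_i,q_i$ for the corresponding vectors. Below, $K$ denotes constants depending only on $R$ and $\nu$. By (5),
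$$\frac{\|g_{i+1}-g_i\|^2}{\sigma_{i+1}-\sigma_i}\le K\langle c_i,q_i-q_{i+1}\rangle.\tag{7}$$
Let $\mathcal E$ be the sum of the left sides. Summation by parts gives
$$\sum_{i<N}\langle c_i,q_i-q_{i+1}\rangle=\langle c_0,q_0\rangle-\langle c_N,q_N\rangle+\sum_{i<N}\langle c_{i+1}-c_i,q_{i+1}\rangle.$$
Also, by the Cauchy–Schwarz inequality,
$$\sum_{i<N}\|c_{i+1}-c_i\|\le K+K\sum_{i<N}\|g_{i+1}-g_i\|\le K(1+\sqrt{\mathcal E}).$$
Thus $\mathcal E\le K(1+\sqrt{\mathcal E})$, so $\mathcal E$ is bounded independently of the chosen points. Consequently $\sigma\mapsto c_\sigma$ has bounded variation on $\Sigma_R$.

Let $V(\sigma)$ be its variation on $\Sigma_R\cap(0,\sigma]$, and put $U(\sigma)=RV(\sigma)-\langle c_\sigma,q_\sigma\rangle$. For $\tau<\sigma$,
$$U(\sigma)-U(\tau)=\langle c_\tau,q_\tau-q_\sigma\rangle+\big[\langle c_\tau-c_\sigma,q_\sigma\rangle+R(V(\sigma)-V(\tau))\big].$$
The first term is nonnegative by (7), and the bracket is nonnegative by the definition of $V$. So $U$ is nondecreasing. Since $\ell_\sigma(y)=\langle c_\sigma,y\rangle+U(\sigma)-RV(\sigma)$, we may take $W=U+(R+1)V$. □

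Call $\rho\in\Sigma$ *$s$-regular* if, for some $R$ and all small $h>0$, there are $\sigma^\pm(h)\in\Sigma_R$ with
$$\sigma^-(h)\le\rho-h,\quad\sigma^+(h)\ge\rho+h,\quad|\ell_{\sigma^\pm(h)}(y)-\ell_\rho(y)|\le\Omega(h)(1+\|y\|)\quad\forall y\in H,\tag{8}$$
where $\Omega(h)=O(h^s)$ if $s>0$, and $\Omega(h)\to0$ if $s=0$. Let $E_s$ consist of the other points of $\Sigma$.

**Conclusion 3.** The set $E_0$ is countable, and $\mathcal H^s(E_s)=0$ for $s>0$. If $\rho$ is $s$-regular, then $\ell_\rho(p-g_\rho)=0$ for every $p\in F_\rho$.

*Proof.* Fix $R$. On $J=(\inf\Sigma_R,\sup\Sigma_R)$ put
$$W^+(t)=\inf_{\sigma\in\Sigma_R,\ \sigma\ge t}W(\sigma),\qquad W^-(t)=\sup_{\sigma\in\Sigma_R,\ \sigma\le t}W(\sigma).$$
These functions are bounded and nondecreasing, and they agree with $W$ on $\Sigma_R\cap J$. For $\rho\in\Sigma_R\cap J$, inequality (6) gives (8) with
$$\Omega(h)=[W^+(\rho+h)-W^+(\rho)]+[W^-(\rho)-W^-(\rho-h)]+h.$$
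A monotone function has countably many discontinuities, and $\Sigma_R\setminus J$ has at most two points. These facts and Lemma 6 prove the first assertions, after taking the union over $R$.

For $q=p-g_\rho$, inequality (5) gives $\ell_{\sigma^-(h)}(q)\le0\le\ell_{\sigma^+(h)}(q)$. Letting $h\to0$ in (8) gives $\ell_\rho(q)=0$. □

Now fix an $s$-regular $\rho$, and put
$$p=P_{F_\rho}u,\quad q=p-g_\rho,\quad\varepsilon_n=\rho_n-\rho,\quad r_n=\|x_n-p\|.$$
All estimates concern large $n$. Suppose that positive numbers $h_n\to0$ satisfy
$$\varepsilon_n/h_n\to0,\qquad\varepsilon_n\Omega(h_n)=o(\alpha_n).\tag{9}$$
Let $\sigma_n=\sigma^+(h_n)$ if $\varepsilon_n\ge0$, and $\sigma_n=\sigma^-(h_n)$ otherwise. Define
$$\lambda_n=\frac{\varepsilon_n}{\sigma_n-\rho},\qquad\bar p_n=(1-\lambda_n)p+\lambda_np_{\sigma_n},\qquad\bar q_n=(1-\lambda_n)q+\lambda_nq_{\sigma_n}.$$
Then $0\le\lambda_n\le|\varepsilon_n|/h_n$, and both $\|\bar p_n-p\|$ and $\|\bar q_n-q\|$ are $O(\lambda_n)$.

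**Conclusion 4.** Under (9), with $\mu=\frac12\inf\beta_n(1-\beta_n)$,
$$\|x_{n+1}-\bar p_n\|^2\le\|x_n-\bar p_n\|^2-\mu\|x_{n+1}-x_n\|^2-2\mu\alpha_nr_n^2+o(\alpha_n).\tag{10}$$

*Proof.* Apply (4) with $x=x_n$, $\tau=\rho_n$, and $v=\alpha_n(u_n-x_n)$, first at $p\in F_\rho$ and then at $p_{\sigma_n}\in F_{\sigma_n}$. Add the results with weights $1-\lambda_n$ and $\lambda_n$. The function $y\mapsto\|Sz_n-y\|^2-\|x_n-y\|^2$ is affine, and
$$\lambda_n(\sigma_n-\rho_n)=(1-\lambda_n)\varepsilon_n=-(1-\lambda_n)(\rho-\rho_n).$$
Moreover, $\langle c_\rho,z_n-q\rangle=\ell_\rho(z_n)$ by Conclusion 3. With $d_n=x_n-z_n-g_\rho$ and $\theta=\frac12(1-\rho/(2\nu))$, we obtain
$$\begin{aligned}\|Sz_n-\bar p_n\|^2\le{}&\|x_n-\bar p_n\|^2-\theta\|d_n\|^2+2(1-\lambda_n)\varepsilon_n(\ell_{\sigma_n}-\ell_\rho)(z_n)\\&+2\alpha_n\langle u_n-x_n,z_n-\bar q_n\rangle.\end{aligned}\tag{11}$$

We have $z_n=q+(x_n-p)-d_n$. By (8) and (9), the term containing $\varepsilon_n$ is at most $o(\alpha_n)(1+r_n+\|d_n\|)$. The last inner product in (11) is at most
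$$\langle u-p,x_n-p\rangle-r_n^2+\|u_n-u\|r_n+(\|u_n-p\|+r_n)(\|d_n\|+O(\lambda_n)).$$
The terms linear in $\|d_n\|$ total $O(\alpha_n)(1+r_n)\|d_n\|$, which is at most $\theta\|d_n\|^2+O(\alpha_n^2)(1+r_n^2)$. Hence
$$\|Sz_n-\bar p_n\|^2\le\|x_n-\bar p_n\|^2+2\alpha_n\big(\langle u-p,x_n-p\rangle-r_n^2\big)+o(\alpha_n)(1+r_n^2).\tag{12}$$

Put $e_n=\|Sz_n-x_n\|$. We claim that
$$2\alpha_n\langle u-p,x_n-p\rangle\le\tfrac12\beta_ne_n^2+o(\alpha_n)(1+r_n^2).\tag{13}$$
Otherwise, for some $\eta>0$ and along a subsequence,
$$2\langle u-p,x_n-p\rangle\ge\frac{\beta_ne_n^2}{2\alpha_n}+\eta(1+r_n^2).$$
Along this subsequence $r_n$ is bounded, and so $e_n\to0$. Lemma 3 gives $Sz_n-G_\rho x_n\to0$ along it as well. By Lemma 4, its weak cluster points lie in $F_\rho$. Since $p=P_{F_\rho}u$, the upper limit of the left side is at most zero, a contradiction.

Finally, insert (12) and (13) into
$$\|x_{n+1}-\bar p_n\|^2=\beta_n\|x_n-\bar p_n\|^2+(1-\beta_n)\|Sz_n-\bar p_n\|^2-\beta_n(1-\beta_n)e_n^2,$$
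and use $\|x_{n+1}-x_n\|\le e_n$. This proves (10). □

**Conclusion 5.** In cases (a) and (b), $x_n\to p$.

*Proof.* Take $h_n=\alpha_n^{1/4}$ in case (a), and $h_n=\alpha_n^{1/(2+2s)}$ in case (b). Then (9) holds and $\lambda_n^2=o(\alpha_n)$. We have
$$r_{n+1}^2-r_n^2=\|x_{n+1}-\bar p_n\|^2-\|x_n-\bar p_n\|^2+2\langle\bar p_n-p,x_{n+1}-x_n\rangle.$$
The last term is at most $\mu\|x_{n+1}-x_n\|^2+O(\lambda_n^2)$. Thus (10) gives $r_{n+1}^2\le(1-2\mu\alpha_n)r_n^2+o(\alpha_n)$, and Lemma 5 applies. □

**Conclusion 6.** In case (c), $x_n\to p$.

*Proof.* Split the indices into consecutive blocks $I_j=[m_j,m_{j+1})$ with $1\le\sum_{n\in I_j}\alpha_n\le2$. Since $\log(\alpha_{n+1}/\alpha_n)=O(\alpha_n)$, the ratios $\alpha_n/\alpha_{m_j}$, $n\in I_j$, lie between two fixed positive constants. Put $h_n=\alpha_{m_j}^\gamma$ on $I_j$. Then (9) holds because $\gamma(1+s)=1$.

Under either alternative in (c), the variation of $\varepsilon_n$ within $I_j$ is $o(h_{m_j})$. On this block the two points $\sigma^\pm(h_n)$ are fixed, so $\bar p_n$ is a Lipschitz function of $\varepsilon_n$ with constant $O(1/h_{m_j})$. The jumps between blocks tend to zero because $\bar p_n\to p$. Writing $v_n=\|\bar p_{n+1}-\bar p_n\|$, we conclude that
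$$V_j=\sum_{n\in I_j}v_n\to0.$$

Put $a_n=\|x_n-\bar p_n\|^2$, so that $a_n\le2r_n^2+o(1)$. From (10) and the inequality $(t+v)^2\le(1+v)t^2+v+v^2$,
$$a_{n+1}\le(1+v_n)\big[(1-\mu\alpha_n)a_n+o(\alpha_n)\big]+v_n+v_n^2.$$
Iterating over a block gives
$$a_{m_{j+1}}\le e^{V_j-\mu}a_{m_j}+o(1),\qquad\max_{n\in I_j}a_n\le e^{V_j}a_{m_j}+o(1).$$
Hence $a_n\to0$. Theorem 7 is proved. □

**Corollary 8.** *Let $\rho\in\Sigma$ be arbitrary, assume (3), and let $(\rho_n-\rho)/\alpha_n\to\kappa\in\mathbb R$. Then $x_n\to P_{F_\rho}(u-\kappa c_\rho)$. In particular, the steps $\rho_n=\rho(1-\alpha_n)$ give the limit $P_{F_\rho}(u+g_\rho)$, which equals $P_{F_\rho}u$ whenever $\rho\notin E_0$.*

*Proof.* Put $u_n'=u_n-(\varepsilon_n/\alpha_n)c_\rho$, $p=P_{F_\rho}(u-\kappa c_\rho)$, and $q=p-g_\rho$. The last two terms of (4) add up to $2\alpha_n\langle u_n'-x_n,z_n-q\rangle$. This gives (11) with $\bar p_n=p$, $\bar q_n=q$, and $u_n'$ in place of $u_n$, and without the term containing $\varepsilon_n$. The rest of Conclusion 4 and Lemma 5 now apply. The last assertion follows from Theorem 7(a). □

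The shift does occur. Let $C=H=\mathbb R$, $\Theta=0$, $\Phi\equiv-1$, and $S=(I+\partial f)^{-1}$, where $f$ is convex and has slope $\rho$ on an interval. Then $F_\rho=(\partial f)^{-1}(\rho)$ and $g_\rho=-\rho$. For $u$ interior to $F_\rho$, the limit $P_{F_\rho}(u-\rho)$ differs from $u$.

We now show that the exponents in Theorem 7 cannot be lowered.

**Theorem 9.** *Let $0<s\le1$, $\alpha_n=1/(n+2)$, $\beta_n=1/2$, and $\nu=1$. There are a compact set $E\subset[1/2,3/2]$ with $\mathcal H^s(E)>0$ and two problems, each with $F(S)\ne\emptyset$, $\mathrm{EP}\neq\emptyset$, and $\Sigma=(0,2)$, having the following property. For every $\rho\in E$ there are $p\in F_\rho$ and steps $\rho_n$ such that (2), with $x_0=u_n=p$, does not converge strongly to $p$. Moreover:*

(i) *the first problem is in $\mathbb R^2$, its steps are monotone, and $\rho_n-\rho=O(n^{-\gamma})$ for every $\gamma<1/(1+s)$;*

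(ii) *the second problem is in a separable Hilbert space, and $\rho_n-\rho=O(n^{-\gamma})$ for every $\gamma<(2+s)/(2+2s)$.*

Both problems use the following construction. Start from $[1/2,3/2]$. At stage $j\ge1$, remove from each remaining interval its open middle portion of relative length $\pi_j$, where
$$\pi_j=1-2^{1-1/s}\ \text{ if }s<1,\qquad\pi_j=(j+1)^{-2}\ \text{ if }s=1.$$
The remaining Cantor set $E$ has $\mathcal H^s(E)>0$ [16]. The $2^j$ intervals left at stage $j$ have length $L_j\asymp2^{-j/s}$. The gaps removed at that stage have length $\Delta_j$, which decreases with $j$ and satisfies
$$\Delta_j=O(L_j),\qquad L_j/\Delta_j=O(j^2).$$

In each problem we choose smooth real functions $\psi_j$ on $[0,2]$ with
$$\sup|\psi_j|+\sup|\psi_j'|=O(2^{-j}),\qquad\int_0^2|\psi_j''|=O(j^{-2}).\tag{14}$$
We take either $Y=\mathbb R$ and $\psi=\sum_j\psi_j$, or $Y=\ell^2(\mathbb C)$, regarded as a real Hilbert space, and $\psi=(\psi_j)_j$. Choose $\phi$ with absolutely continuous derivative and $\phi''=1+\sum_j|\psi_j''|$ almost everywhere. Then $\psi$ is $C^1$, and $\phi-\langle\psi,w\rangle$ is strictly convex whenever $\|w\|\le1$.

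Let $H=\mathbb R\times Y$ and
$$Q=\{(\xi,w):|\xi|\le\Lambda,\ \|w\|\le1\},\qquad\Lambda>\max|\phi'|+\max\|\psi'\|.$$
Define a proper lower semicontinuous convex function by $f=+\infty$ outside $Q$ and
$$f(\xi,w)=\max_{0\le\zeta\le2}\{\zeta\xi-\phi(\zeta)+\langle\psi(\zeta),w\rangle\}\quad\text{on }Q.\tag{15}$$
For $\|w\|\le1$, the point
$$X(\zeta,w)=(\phi'(\zeta)-\langle\psi'(\zeta),w\rangle,\ w)$$
belongs to $Q$, and the maximum in (15) at this point is attained at $\zeta$. Hence $(\zeta,\psi(\zeta))\in\partial f(X(\zeta,w))$. At any interior point of $Q$ the maximizer $\zeta$ is unique, so Danskin's formula gives $\partial f=\{(\zeta,\psi(\zeta))\}$ there.

Given $b\in Y$ and a bounded skew-adjoint operator $K$ on $Y$, put
$$M(\xi,w)=\partial f(\xi,w)+(0,Kw),\quad S=(I+M)^{-1},\quad e=(1,b),\quad\Theta=0,\quad\Phi\equiv-e.$$
The operator $M$ is maximal monotone, so $S$ is nonexpansive, with range in $Q$. Let $C=\{x:\langle e,x\rangle\le\Lambda'\}$, with $\Lambda'$ so large that $Q+[0,2]e\subset C$. Then $\mathrm{EP}$ is the boundary of $C$. Lemma 4, applied on $Q$, gives $F(S)\ne\emptyset$ and $\Sigma=(0,2)$.

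Here $T_\rho=P_C$, and this projection is inactive on $Q+[0,2]e$. Thus $F_\rho=M^{-1}(\rho e)$. For $x_0=u_n=p\in Q$, the iterates stay in $Q$ and satisfy
$$v_n=(1-\alpha_n)x_n+\alpha_np+\rho_ne,\qquad y_n=Sv_n,\qquad x_{n+1}=\tfrac12(x_n+y_n).\tag{16}$$
Note that $x_n\to p$ would imply $y_n\to p$.

**Conclusion 7.** There is a problem with property (i).

*Proof.* Take $Y=\mathbb R$, $b=0$, and $K=0$. Fix $\chi\in C_c^\infty(-1/2,1/2)$ with $\chi(0)=1$. Put
$$m_j=2^{-j}j^{-2}\Delta_j,\qquad\psi_j(\zeta)=-m_j\sum_\tau\chi\big((\zeta-\tau)/\Delta_j\big),$$
where $\tau$ runs through the midpoints of the gaps removed at stage $j$. Then (14) holds and $\psi$ vanishes on $E$. For $\rho\in E$ we therefore have $p=X(\rho,0)\in F_\rho$.

Let $\tau_j$ be the midpoint of the interval of stage $j-1$ containing $\rho$, and put $N_j=\lceil j/m_j\rceil$. Since $N_j=2^{j(1+s)/s}j^{O(1)}$,
$$|\tau_j-\rho|\le L_{j-1}=O(N_j^{-\gamma})\quad\text{for all }\gamma<1/(1+s).$$
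Choose $j_1<j_2<\cdots$ with $\{\tau_{j_k}\}$ monotone and $N_{j_{k+1}}\ge2N_{j_k}$. Set $\rho_n=\tau_{j_k}$, where $k$ is the least index with $n<2N_{j_k}$. These steps are monotone and have the required rate.

Fix $j=j_k$, and put $p'=X(\tau_j,1)$ and $\tilde f(\xi,w)=f(\xi,w)-\tau_j\xi$. Since $\psi(\tau_j)=-m_j$, formula (15) gives
$$\tilde f(\xi,w)\ge\tilde f(p')+m_j(1-w).$$
For $N_j\le n<2N_j$, the point $y_n$ is the proximal point of $\tilde f$ at $(1-\alpha_n)x_n+\alpha_np$. Let $w_n$ be its second coordinate. The proximal inequality and (16) yield
$$\|x_{n+1}-p'\|^2\le\|x_n-p'\|^2+O(\alpha_n)-m_j(1-w_n).$$
If $x_n\to p$, then eventually $w_n\le1/2$. Summing over $N_j\le n<2N_j$ gives $j\le N_jm_j=O(1)$, which is impossible. □

**Conclusion 8.** There is a problem with property (ii).

*Proof.* Take $Y=\ell^2(\mathbb C)$ and
$$b_j=2^{-j}j^{-4},\qquad\omega_j=jb_jL_j,\qquad(Kw)_j=i\omega_jw_j.$$
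Choose a smooth function $\chi_j$ as follows. Within distance $\Delta_j/4$ of a stage-$j$ interval with midpoint $\tau$, it equals $\zeta-\tau$. It vanishes at distance at least $\Delta_j/2$ from all these intervals. Cutoffs at scale $\Delta_j$ give
$$|\chi_j|=O(L_j),\qquad|\chi_j'|=O(j^2),\qquad\int|\chi_j''|=O(2^jj^2).$$
Then $\psi_j(\zeta)=b_j(\zeta-\chi_j(\zeta))$ satisfies (14). For $\rho\in E$,
$$\psi_j(\zeta)=\psi_j(\rho)\quad\text{whenever }|\zeta-\rho|\le\Delta_j/4.\tag{17}$$

Put $w_j^*=b_j\chi_j(\rho)/(i\omega_j)$. Then $|w_j^*|\le1/(2j)$, so $\|w^*\|<1$. Also $\psi(\rho)+Kw^*=\rho b$. Thus $p=X(\rho,w^*)$ belongs to $F_\rho$ and to the interior of $Q$.

Define
$$N_j=\lceil\omega_j^{-2}\rceil,\qquad\eta_j=\frac{\omega_j^2}{b_j}=2^{-j}j^{-2}L_j^2,\qquad t_j=\frac{2+i\omega_j}{2+2i\omega_j}=|t_j|e^{i\theta_j}.$$
Here $\theta_j\sim-\omega_j/2$ and $0<1-|t_j|=O(\omega_j^2)$. For large $j$ the intervals $[N_j,3N_j]$ are disjoint. On these intervals set
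$$\rho_n=\rho+\eta_j\cos(n\theta_j),$$
and set $\rho_n=\rho$ elsewhere. Up to powers of $j$, the number $\eta_j$ has order $2^{-j(2+s)/s}$ and $N_j$ has order $2^{j(2+2s)/s}$. So the steps have the required rate.

Suppose that $x_n\to p$. Fix a large $j$, and omit it from $N,\eta,\omega,t,\theta$. For $N\le n\le3N$ we have $\alpha_n\le\omega^2\le\eta$.

We first bound $D_n=\|x_{n+1}-x_n\|$. For $N\le n<3N$, formula (16), nonexpansiveness of $S$, and $p=S(p+\rho e)$ give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n^2+O(\eta),\qquad D_{n+1}\le D_n+O(\eta\omega).\tag{18}$$
The second estimate uses $|\rho_{n+1}-\rho_n|=O(\eta\omega)$ and $|\alpha_{n+1}-\alpha_n|\le\omega^4$.

Let $2N\le n<3N$. By the first estimate in (18), one of the preceding $\lceil1/\eta\rceil\le N$ indices $k$ has $D_k^2=O(\eta)$. By the second,
$$D_n=O(\sqrt\eta+\omega)=O(\sqrt\eta)=o(\Delta_j).$$

Since $y_n$ is interior to $Q$, its second component $w(y_n)$ satisfies
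$$v_n-y_n=(\zeta_n,\ \psi(\zeta_n)+Kw(y_n))\tag{19}$$
for some $\zeta_n\in[0,2]$. The first coordinate of this equation gives $|\zeta_n-\rho|\le2D_n+O(\eta)=o(\Delta_j)$. By (17), $\psi_j(\zeta_n)=\psi_j(\rho)$.

Let $a_n$ be the $j$th entry of the $Y$-component of $x_n-p$. The corresponding entry of $y_n-p$ is $2a_{n+1}-a_n$, so (19) becomes
$$(1+i\omega)(2a_{n+1}-a_n)=(1-\alpha_n)a_n+\omega^2\cos(n\theta).$$
Equivalently,
$$a_{n+1}=ta_n+\frac{\omega^2\cos(n\theta)-\alpha_na_n}{2+2i\omega}.$$
Iterate from $2N$ to $3N$. Since $|a_n|\le\|x_n-p\|\to0$ and $\sum_{n=2N}^{3N}\alpha_n=O(1)$, we obtain
$$\omega^2\sum_{k=0}^{N-1}t^k\cos((3N-1-k)\theta)\to0\quad\text{as }j\to\infty.\tag{20}$$
Twice the modulus of the sum in (20) is at least
$$\sum_{k<N}|t|^k-\Big|\sum_{k<N}(te^{i\theta})^k\Big|\ge N|t|^N-O(1/\omega).$$
But $N\omega^2\ge1$, and $|t|^N$ is bounded away from zero. This contradicts (20), and Theorem 9 is proved. □

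**Corollary 10.** *Let $\alpha_n=1/(n+2)$ and $\beta_n=1/2$. Call $\rho\in\Sigma$ $\gamma$-unstable if (2) fails to converge strongly to $P_{F_\rho}u$ for some $x_0$, some $u_n\to u$, and some steps $\rho_n=\rho+O(n^{-\gamma})$.*

(i) *For $3/4\le\gamma\le1$, the supremum over all problems of the Hausdorff dimension of the $\gamma$-unstable set is*
$$\frac{2(1-\gamma)}{2\gamma-1}.$$
*For $\gamma>3/4$ this set is always Lebesgue null. For $\gamma<3/4$ it can have positive measure.*

(ii) *If only monotone steps are allowed and $1/2\le\gamma\le1$, the supremum is*
$$\frac{1-\gamma}{\gamma}.$$
*For $\gamma>1/2$ the set is always Lebesgue null. For $\gamma<1/2$ it can have positive measure, even in $\mathbb R^2$.*

*Proof.* The two values solve $\gamma=(2+s)/(2+2s)$ and $\gamma=1/(1+s)$ for $s$. Apply Theorem 7 with any larger $s\le1$ for the upper bounds, and Theorem 9 with any smaller $s>0$ for the lower bounds. The statements on measure are the case $s=1$. □

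**Remark 11.** The example for the exponent $3/4$ uses infinitely many rotation frequencies. I do not know whether that exponent can be lowered when $H$ is finite dimensional.

## References

[1] L. Guo, S. M. Kang, and Y. C. Kwun, "Algorithmic approach to the equilibrium points and fixed points," *Abstract and Applied Analysis*, vol. 2014, Article ID 468593, 2014.

[2] S. Takahashi and W. Takahashi, "Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space," *Nonlinear Analysis*, vol. 69, pp. 1025–1033, 2008.

[3] C.-S. Chuang, L.-J. Lin, and W. Takahashi, "Halpern's type iterations with perturbations in Hilbert spaces: equilibrium solutions and fixed points," *Journal of Global Optimization*, vol. 56, pp. 1591–1601, 2013.

[4] O. A. Boikanyo and G. Moroşanu, "A proximal point algorithm converging strongly for general errors," *Optimization Letters*, vol. 4, pp. 635–641, 2010.

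[5] J. Liang, J. Fadili, and G. Peyré, "Convergence rates with inexact non-expansive operators," *Mathematical Programming*, vol. 159, pp. 403–434, 2016.

[6] D. Cortild and J. Peypouquet, "Krasnoselskii–Mann iterations: inertia, perturbations and approximation," arXiv:2401.16870.

[7] F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam, "Relocated fixed-point iterations with applications to variable stepsize resolvent splitting," arXiv:2507.07428.

[8] G. Marino and H.-K. Xu, "Explicit hierarchical fixed point approach to variational inequalities," *Journal of Optimization Theory and Applications*, vol. 149, pp. 61–78, 2011.

[9] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454.

[10] H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," *Nonlinear Analysis*, vol. 60, pp. 283–301, 2005.

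[11] M. Struwe, "The existence of surfaces of constant mean curvature with free boundaries," *Acta Mathematica*, vol. 160, pp. 19–64, 1988.

[12] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[13] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[15] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[16] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.
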